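\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\tp}{^{\mathsf T}}

\title{Lagrangian Monte Carlo from Gaussian Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explicit Riemannian Manifold Lagrangian Monte Carlo (e-RMLMC) generates proposals with an integrator that does not preserve volume, and compensates with four determinants per step. Existing proofs of its validity show that the proposal is an involution, compute its Jacobian, and then make a nonlinear change of variables. We give a proof that needs none of these three steps. If Gaussian noise is added to the linear systems solved by the integrator, the trajectory has an explicit density whose normalizing constants are the determinants in question. The noise cancels from the Hastings ratio of a trajectory and its reversal, and what remains is exactly the e-RMLMC ratio. Detailed balance follows by letting the noise vanish. The reversibility of the integrator and its Jacobian formula are by-products of the identity behind this cancellation. For completeness, we also prove convergence and treat the semi-explicit method.
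\end{abstract}

\section{Introduction}

Hamiltonian Monte Carlo (HMC) \citep{duane87} samples from a density $\pi(\theta)$ on $\R^D$ by following a simulated mechanical trajectory and submitting its endpoint to a Metropolis test. In the Riemannian version of \citet{girolami11}, the mass is a positive-definite matrix $G(\theta)$ that varies with the position, and the Hamiltonian is
\begin{equation}\label{ham}
H(\theta,p)=\phi(\theta)+\tfrac12 p\tp G(\theta)^{-1}p,\qquad
\phi(\theta)=-\log\pi(\theta)+\tfrac12\log\det G(\theta).
\end{equation}
The usual integrator for this system is implicit. \citet{lan12,lan15} obtained an explicit one by working with the velocity $v=G^{-1}p$. Their main result is that this integrator is reversible and convergent, and that weighting the Metropolis ratio by an explicit product of determinants, its Jacobian, gives a sampler in detailed balance.

The proofs of this result known to us study the nonlinear map from the start of a trajectory to its end. Here we study the trajectory as a whole. After a small random perturbation it has a density that can be written down by inspection, and the sampler becomes an ordinary Metropolis--Hastings method. The tools are the Gaussian density, a linear substitution, and bounded convergence.

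Section~\ref{review} recalls the method and its known proofs. Section~\ref{paths} rewrites the integrator in terms of paths. Section~\ref{main} states the theorem and compares our argument with earlier work, and Section~\ref{disc} discusses its scope. All proofs are in the Appendix.

\section{Explicit Lagrangian Monte Carlo}\label{review}

Write $G=(g_{ij})$ and $G^{-1}=(g^{ij})$. Let $\Gamma_\theta(u,w)$ be the vector with components
\[
\Gamma_\theta(u,w)^m=\tfrac12\sum\nolimits_{i,j,l} g^{ml}(\pa_i g_{lj}+\pa_j g_{il}-\pa_l g_{ij})\,u^iw^j .
\]
It is bilinear and symmetric in $u$ and $w$. Let $\Omega(\theta,u)$ be the matrix of $w\mapsto\Gamma_\theta(u,w)$, and put $b=G^{-1}\nabla\phi$. In terms of velocity, the dynamics of \eqref{ham} are (Appendix~\ref{conv})
\begin{equation}\label{ode}
\dot\theta=v,\qquad \dot v=-\Gamma_\theta(v,v)-b(\theta).
\end{equation}

From the current position $\theta_0$, e-RMLMC draws $v_0\sim\mathcal N(0,G(\theta_0)^{-1})$. If $\theta_0$ has density $\pi$, then $z=(\theta_0,v_0)$ has density
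\[
\rho(\theta,v)=\pi(\theta)\,\mathcal N(v\mid 0,G(\theta)^{-1}),
\]
which is even in $v$. Up to a constant, $-\log\rho$ is the energy function $\mathbf E$ of \citet{lan12}.

The method then takes $L$ steps of size $\eps=2h$, each with two velocity updates. We number the velocities consecutively as $v_0,\dots,v_{2L}$, so that odd indices belong to half steps. The positions are
\begin{equation}\label{pos}
\theta_n=\theta_0+\eps(v_1+v_3+\dots+v_{2n-1}),\qquad n=0,\dots,L,
\end{equation}
and the $k$th velocity update takes place at $x_k=\theta_{\lfloor k/2\rfloor}$. It solves the linear system
\begin{equation}\label{kick}
A_kv_k=v_{k-1}-h\,b(x_k),\qquad A_k=I+h\,\Omega(x_k,v_{k-1}),\qquad k=1,\dots,2L.
\end{equation}
Note that $x_k$ and $A_k$ depend only on $\theta_0,v_0,\dots,v_{k-1}$. If some $A_k$ is singular, the run \emph{fails} and counts as a rejection. Otherwise the proposal $S(z)=(\theta_L,-v_{2L})$ is accepted with probability
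\begin{equation}\label{acc}
\alpha=\min\left\{1,\ \frac{\rho(\theta_L,v_{2L})}{\rho(\theta_0,v_0)}
\prod_{k=1}^{2L}\left|\frac{\det(I-h\,\Omega(x_k,v_k))}{\det(I+h\,\Omega(x_k,v_{k-1}))}\right|\right\}.
\end{equation}
The sign of the final velocity has no effect on the chain of positions.

\citet{lan12} derive the product in \eqref{acc} with wedge products. The simplest later proof that we know has three steps.
\begin{enumerate}
\item The update \eqref{kick} is Kahan's symmetric scheme, and the integrator is a palindromic composition of reversible maps. Hence $S$ is an involution on a suitable open set \citep{fang14}.
\item Implicit differentiation of \eqref{kick} and the chain rule give the Jacobian of $S$ (\citealp[Appendix C.2]{nishimura16}; see also \citealp{brofos22}).
\item By the change of variables theorem, a $C^1$ involution $S$ interchanges the measures $\rho(z)\,dz$ and $\rho(S(z))\,|\det S'(z)|\,dz$. It therefore preserves their minimum, which is the measure of accepted moves. This is Proposition~1 of \citet{lan12}, and goes back to \citet{green95} and \citet{tierney98}.
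\end{enumerate}
We use none of these statements below.

\section{Moving from Maps to Paths}\label{paths}

A \emph{path} is any vector $\gamma=(\theta_0,v_0,\dots,v_{2L})\in\R^{(2L+2)D}$, whether or not it satisfies \eqref{kick}. Its \emph{start} is $z(\gamma)=(\theta_0,v_0)$, and $\theta_n$, $x_k$, $A_k$ are defined as above. Its \emph{residuals} are the differences between the two sides of \eqref{kick}:
\begin{equation}\label{res}
r_k(\gamma)=v_k-v_{k-1}+h\,[\Gamma_{x_k}(v_{k-1},v_k)+b(x_k)].
\end{equation}
Put
\[
\Delta(\gamma)=\prod_{k=1}^{2L}\det A_k,\qquad q(\gamma)=\rho(z(\gamma))\,|\Delta(\gamma)|,
\]
and call $\gamma$ \emph{regular} if $\Delta(\gamma)\ne0$.

For $y=(y_1,\dots,y_{2L})$, let $\gamma(z,y)$ be the result of running the integrator from $z$ with $y_k$ added to the right-hand side of the $k$th system. This is the unique regular path with start $z$ and residuals $y$, and the run fails exactly when there is no such path. The run succeeds on an open set of pairs $(z,y)$, where it is continuous. The path used by e-RMLMC is $\gamma(z,0)$.

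The \emph{reversal} of a path is $\gamma^*=(\theta_L,-v_{2L},\dots,-v_0)$. In Appendix~\ref{rev} we check that reversal is a linear involution and that
\begin{equation}\label{key}
r_k(\gamma^*)=r_{2L+1-k}(\gamma),\qquad
\Delta(\gamma^*)=\prod_{k=1}^{2L}\det(I-h\,\Omega(x_k,v_k)).
\end{equation}
The first identity says that a path and its reversal have the same residuals, in opposite order. The second says that \eqref{acc} is simply
\begin{equation}\label{acc2}
\alpha(\gamma)=\min\{1,\ q(\gamma^*)/q(\gamma)\}.
\end{equation}

\section{Validity of the Explicit Method}\label{main}

The following theorem collects the claims that \citet[Section 4 and Appendix D]{lan12} make for e-RMLMC.

\begin{thm}\label{thm}
Let the density $\pi>0$ and the metric $G$ be $C^1$ on $\R^D$, and let $\eps>0$ and $L\ge1$.
\begin{enumerate}
\item[(i)] \emph{Detailed balance.} Let $z$ have density $\rho$. Put $z'=S(z)$ if the proposal is accepted, and $z'=z$ otherwise. Then $(z,z')$ and $(z',z)$ have the same law. In particular, the chain of positions is reversible with respect to $\pi$.
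\item[(ii)] \emph{Reversibility.} If the run from $z$ produces $\gamma$, and $\gamma^*$ is regular, then the run from $S(z)$ produces $\gamma^*$. Hence $S(S(z))=z$.
\item[(iii)] \emph{Volume correction.} If $\pi$ and $G$ are $C^2$ and the run produces $\gamma$, then the Jacobian matrix $J$ of $(\theta_0,v_0)\mapsto(\theta_L,v_{2L})$ satisfies $\det J=\Delta(\gamma^*)/\Delta(\gamma)$.
\item[(iv)] \emph{Convergence.} Let $\pi$ and $G$ be smooth, and let $z(t)$ solve \eqref{ode} on $[0,T]$. For all small $\eps$, the iterates $z_n=(\theta_n,v_{2n})$ started at $z(0)$ exist for $n\eps\le T$. Uniformly in such $n$, they satisfy $\|z_n-z(n\eps)\|=O(\eps^2)$ and conserve $H(\theta,G(\theta)v)$ up to $O(\eps^2)$.
\end{enumerate}
\end{thm}

To prove (i), we take the $y_k$ to be independent $\mathcal N(0,\sigma^2I)$ vectors. The path then has density $q(\gamma)$ times a Gaussian function of its residuals. By \eqref{key}, the Gaussian factor is the same for $\gamma$ and $\gamma^*$. So \eqref{acc2} is the exact Hastings ratio for \emph{every} $\sigma>0$, and it remains only to let $\sigma\to0$. Appendix~\ref{db} gives the details.

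This one limit replaces the three steps of Section~\ref{review}. The map $S$ is never inverted, differentiated, or used as a substitution, and under the hypotheses of (i) it need not be differentiable. Parts (ii) and (iii), on which the earlier proofs of (i) rest, are no longer needed for it. We read both off from \eqref{key}.

Accepting a stochastic trajectory according to the ratio of its backward and forward densities is an established idea \citep{nilmeier11,riou22}. So is viewing a Jacobian as the deterministic limit of such a ratio \citep{wu20,nielsen20}. The symmetry of \eqref{res} is the familiar symmetry of Kahan's scheme, here used away from its solutions. What we have not seen elsewhere is that noise placed in the residuals cancels exactly and leaves \eqref{acc}, so that the deterministic method can be justified without its Jacobian.

We claim no novelty for (iv). \citet{lan12} proved the bound $O(\eps)$, and \citet{brofos22} improved the order to two. Appendix~\ref{conv} writes out the standard argument for symmetric methods \citep[Section II.3]{hairer06}.

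\section{Conclusions and Discussion}\label{disc}

The determinants in e-RMLMC can be understood as Gaussian normalizing constants: those in the denominator belong to the forward path, and those in the numerator to the reversed path. The proof also shows that the noisy method is an exact sampler for each $\sigma$, with the same acceptance formula.

For (i), we use only that $\Gamma$ and $b$ are continuous and that $\Gamma_\theta$ is bilinear and symmetric. They may therefore be replaced by cheaper approximations with these properties, in line with the robustness observed by \citet{brofos22}. Appendix~\ref{semi} extends the argument to the semi-explicit method. There the half step is a quadratic equation, so a root has to be selected and an ordinary change of variables is needed.

\newpage
\begin{center}
{\Large\bf Appendix: Derivations and Proofs}
\end{center}
\appendix

\section{Reversal of a Path}\label{rev}

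By \eqref{pos}, the positions of $\gamma^*$ are $\theta_L,\dots,\theta_0$. Thus reversal is a linear involution, and so it preserves Lebesgue measure. Put $j=2L+1-k$. Since $\lfloor j/2\rfloor=L-\lfloor k/2\rfloor$, the $k$th update of $\gamma^*$ takes place at $x_j$ and leads from $-v_j$ to $-v_{j-1}$. Its matrix is therefore $I-h\,\Omega(x_j,v_j)$, and its residual is
\[
-v_{j-1}+v_j+h\,[\Gamma_{x_j}(-v_j,-v_{j-1})+b(x_j)]=r_j(\gamma).
\]
This proves \eqref{key}.

\begin{proof}[Proof of Theorem~\ref{thm}(ii)]
The path $\gamma^*$ is regular, starts at $S(z)$, and has zero residuals by \eqref{key}. Hence it is $\gamma(S(z),0)$.
\end{proof}

\section{Derivation of Detailed Balance}\label{db}

\begin{proof}[Proof of Theorem~\ref{thm}(i)]
Let $\xi$ be a standard Gaussian vector in $\R^{2LD}$, independent of $z$, and put $\gamma_\sigma=\gamma(z,\sigma\xi)$. For $\sigma\ge0$, define the measure $\nu_\sigma$ of accepted paths by
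\[
\int f\,d\nu_\sigma=\Ex\,[\alpha(\gamma_\sigma)f(\gamma_\sigma)],
\]
where a failed run contributes zero. By \eqref{acc2}, each $\nu_\sigma$ is carried by the open set $U$ of paths $\gamma$ for which both $\gamma$ and $\gamma^*$ are regular.

\emph{With noise.} Let $\sigma>0$, and let $N_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$. Given $\theta_0,v_0,\dots,v_{k-1}$ with $A_k$ invertible, the vector $v_k=A_k^{-1}(v_{k-1}-h\,b(x_k)+\sigma\xi_k)$ is Gaussian with density $|\det A_k|\,N_\sigma(r_k)$. Multiplying these conditional densities, we see that $\nu_\sigma$ has density
\[
\alpha(\gamma)\,q(\gamma)\prod_{k}N_\sigma(r_k(\gamma))
=\min\{q(\gamma),q(\gamma^*)\}\prod_{k}N_\sigma(r_k(\gamma)).
\]
By \eqref{key}, this is unchanged when $\gamma$ is replaced by $\gamma^*$. So $\nu_\sigma$ is invariant under reversal.

\emph{Without noise.} Let $f$ be continuous with compact support $K\subset U$. The function $(z,y)\mapsto(\alpha f)(\gamma(z,y))$ is continuous on the open set where the run succeeds, and it vanishes outside the compact subset $\{(z(\gamma),r(\gamma)):\gamma\in K\}$ of that set. It is therefore continuous and bounded everywhere. By bounded convergence, $\int f\,d\nu_\sigma\to\int f\,d\nu_0$ as $\sigma\to0$. The same holds for $\gamma\mapsto f(\gamma^*)$, and such test functions determine a finite measure on $U$. So $\nu_0$ is invariant under reversal too.

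The law of $(z,z')$ is the image of $\nu_0$ under $\gamma\mapsto(z(\gamma),z(\gamma^*))$, plus a measure on the diagonal that comes from rejections. Both parts are symmetric.
\end{proof}

\section{Volume Correction}\label{vol}

\begin{proof}[Proof of Theorem~\ref{thm}(iii)]
The map $\Phi(\gamma)=(z(\gamma),r(\gamma))$ has a block triangular derivative with diagonal blocks $I,A_1,\dots,A_{2L}$, so $\det\Phi'=\Delta$. On regular paths its inverse is $\gamma(z,y)$. By \eqref{key},
\[
\Phi\big(\gamma(z,y)^*\big)=\big(z(\gamma(z,y)^*),\ y_{2L},\dots,y_1\big).
\]
Take Jacobian determinants in $(z,y)$ at $y=0$. Reversing a list of $2L$ or $2L+1$ vectors in $\R^D$ has determinant $s=(-1)^{LD}$, so $\gamma\mapsto\gamma^*$ has determinant $(-1)^Ds$. The left side thus gives $(-1)^Ds\,\Delta(\gamma^*)/\Delta(\gamma)$. The right side has a block triangular derivative and gives $s\det S'(z)=(-1)^Ds\det J$.
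\end{proof}

\section{Lagrangian Dynamics and Convergence}\label{conv}

With $p=Gv$, Hamilton's equations for \eqref{ham} read
\[
\dot\theta=v,\qquad \frac{d}{dt}(Gv)_l=\tfrac12v\tp(\pa_lG)v-\pa_l\phi .
\]
These are the Euler--Lagrange equations of $\tfrac12v\tp Gv-\phi$. Expanding the time derivative gives \eqref{ode}, because $\sum_{i,j}(\pa_ig_{lj}-\tfrac12\pa_lg_{ij})v^iv^j=(G\,\Gamma_\theta(v,v))_l$. In particular, $H(\theta,G(\theta)v)$ is constant along solutions of \eqref{ode}.

\begin{proof}[Proof of Theorem~\ref{thm}(iv)]
Write \eqref{ode} as $\dot z=X(z)$, and let $\Psi_\eps(\theta_0,v_0)=(\theta_1,v_2)$ be one step. Let $B$ be the compact set of points within distance $1$ of $z([0,T])$. All estimates below are uniform on $B$.

At $\eps=0$ we have $A_1=A_2=I$, so $\Psi_\eps(z)$ is defined and smooth in $(\eps,z)$ near $\{0\}\times B$. Differentiating \eqref{pos} and $r_1=r_2=0$ at $\eps=0$ gives
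\[
\Psi_\eps(z)=z+\eps X(z)+\eps^2Y(z)+O(\eps^3)
\]
for some smooth $Y$. The equations of one step are preserved by exchanging $(\theta_0,v_0)$ with $(\theta_1,v_2)$ and $\eps$ with $-\eps$. Hence
\[
z=\Psi_{-\eps}(\Psi_\eps(z))=z+\eps^2(2Y-X'X)(z)+O(\eps^3).
\]
So $Y=\tfrac12X'X$, and $\Psi_\eps$ agrees with the exact flow up to $O(\eps^3)$. Smoothness also gives $\Psi_\eps'=I+O(\eps)$.

Consequently, there is a constant $C$ such that $e_n=\|z_n-z(n\eps)\|$ satisfies
\[
e_{n+1}\le(1+C\eps)e_n+C\eps^3
\]
whenever $e_n\le1$ and $(n+1)\eps\le T$. For small $\eps$, induction gives
\[
e_n\le\big((1+C\eps)^n-1\big)\eps^2\le e^{CT}\eps^2\le1 .
\]
The energy bound follows, since $H(\theta,G(\theta)v)$ is Lipschitz on $B$ and constant along $z(t)$.
\end{proof}

\section{The Semi-explicit Method}\label{semi}

The semi-explicit integrator of \citet{lan12} is obtained from \eqref{res} by replacing $\Gamma_{x_k}(v_{k-1},v_k)$ with $\Gamma_{x_k}(w,w)$, where $w$ is whichever of $v_{k-1},v_k$ has odd index. As in their analysis, we take its equations to be solved exactly. For odd $k$ the equation is quadratic in $v_k$, so we must say which root is meant.

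Let $\pi$ and $G$ be $C^2$, and fix any open set $V\subset\R^{2D}$ on which
\[
P(\theta,w)=(\theta,\ w+h\,\Gamma_\theta(w,w))
\]
is a diffeomorphism onto its image. One choice is $V=\{\|\eps\,\Omega(\theta,w)\|<1\}$, in operator norm. Indeed, $P'$ is invertible there, the set is convex in $w$, and the second components of $P(\theta,w)$ and $P(\theta,u)$ differ by $[I+\eps\,\Omega(\theta,\frac{w+u}2)](w-u)$.

Call a path regular if $(x_k,v_k)\in V$ for all odd $k$. The run selects the root in $V$ and fails if there is none. Put $A_k=\pa r_k/\pa v_k$, which is $I+\eps\,\Omega(x_k,v_k)$ for odd $k$ and $I$ for even $k$. Define $\Delta$ and $q$ as before, except that $q=0$ on paths that are not regular. The rule \eqref{acc2} then rejects a path whose reversal is not regular. This is a reversibility check of the kind studied by \citet{lelievre23}.

\begin{prop}
With these definitions, parts (i)--(iii) of Theorem~\ref{thm} hold for the semi-explicit method with acceptance probability \eqref{acc2}, and
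\[
\frac{\Delta(\gamma^*)}{\Delta(\gamma)}=\prod_{n=0}^{L-1}
\frac{\det(I-\eps\,\Omega(\theta_{n+1},v_{2n+1}))}{\det(I+\eps\,\Omega(\theta_n,v_{2n+1}))}.
\]
\end{prop}

\begin{proof}
Reversal preserves the parity of the velocity indices, so $r_k(\gamma^*)=r_{2L+1-k}(\gamma)$ as in Appendix~\ref{rev}. The reversed path leaves $\theta_{n+1}$ with half-step velocity $-v_{2n+1}$, which gives the displayed formula.

For odd $k$, the equation $r_k=y_k$ is solved by
\[
(x_k,v_k)=P^{-1}\big(x_k,\ v_{k-1}-h\,b(x_k)+y_k\big),
\]
and for even $k$ it is explicit. So $\gamma(z,y)$ is again the unique regular path with start $z$ and residuals $y$, and it is $C^1$ on an open set. When $y=\sigma\xi$, a change of variables shows that $v_k$ has conditional density $|\det A_k|\,N_\sigma(r_k)$, restricted for odd $k$ to $(x_k,v_k)\in V$. With these facts, the proofs of (i)--(iii) apply word for word.
\end{proof}

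\end{document}
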